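# Utility of Differentially Private Matrix Completion through an Exact Gradient Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the utility guarantee for DPLMC, the private matrix completion algorithm of Wang, Zhao and Kolar (2023). After Procrustes alignment, the fully observed gradient is exactly a positive linear operator applied to the error. The effect of subsampling is a sum of three terms, each a small multiple of the error. These two facts replace restricted strong convexity, the local curvature and smoothness lemmas, and the case analysis on spikiness. The only external results used are standard tail bounds. The resulting guarantee is also sharper, because its error floor vanishes with the noise. The original statement needs some corrections, which we make explicit.

## 1 INTRODUCTION

In private matrix completion, $m$ users each rate a few of $n$ items. Every user should receive accurate predictions while learning little about anyone else's ratings (Jain et al., 2018; Chien et al., 2021). Wang, Zhao and Kolar (2023), hereafter WZK, run projected gradient descent on a low-rank factorization and add Gaussian noise to the shared quantities. Their main result, Theorem 5.2 of that paper, bounds the error after logarithmically many steps, given on the order of $r^2m\log m$ observations.

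Their proof imports a curvature lemma from Wang et al. (2017), which rests on the restricted strong convexity theorem of Negahban and Wainwright (2012). That theorem covers only errors that are not too spiky, so spiky errors need a separate argument. We show that none of this machinery is needed.

**Contributions.** We derive the convergence of DPLMC from one identity, (4.3), and one three-term expansion, (4.4). Theorem 5.1 keeps the algorithm, step size, sample complexity and failure probability of WZK, up to constants. It removes the term of order $r^2m\log m/|\Omega|$ that remains in their bound when there is no noise. Corollary 5.2 recovers their inequality.

Read literally, the statement in WZK is false (Appendix E). Their proof uses a condition on the initial factors and a small-noise condition that the statement omits. It also changes one parameter and implicitly restricts the scale of the matrix and the privacy parameters. Section 5.2 lists these points. We prove the result under the conventions of their proof. For matrices of sufficiently large scale, we also prove it with the printed parameters and no small-noise condition. Their separate theorems on privacy and on the initialization algorithm are not needed for our proofs and are not reproved.

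**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$ for the spectral norm, the Frobenius norm and the largest row norm. The entrywise product is $\circ$, and $[U;V]$ stacks $U$ above $V$. Rows are written as lower-case column vectors, so $u_i^\top$ is row $i$ of $U$. The constants $c,C$, and those hidden in $\lesssim$, are absolute.

## 2 RELATED WORK

Analyses of factored gradient descent with row clipping usually verify a regularity condition (Chen and Wainwright, 2015; Zheng and Lafferty, 2016; Yang and Ma, 2026). This requires a lower bound on the correlation between the gradient and the error, and a separate upper bound on the gradient. Table 1 compares the step sizes obtained. Leave-one-out arguments avoid clipping but track auxiliary trajectories (Chen et al., 2020). Cai et al. (2026) and Hariri (2026) reach smaller sample sizes with different, non-private algorithms.

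Several of our ingredients are borrowed.

- Stacking the factors, aligning them, and comparing with the fully observed gradient follow Tu et al. (2016) and Zheng and Lafferty (2016).
- Inequality (D.1) is a form of a lemma of Chen and Li (2019); see also Bhojanapalli and Jain (2014).
- The closest precedent for (4.4) is the analysis of scaled gradient descent by Tong et al. (2021). It combines the Chen–Li lemma with tangent-space concentration in the style of Candès and Recht (2009). We need only concentration of $r\times r$ Gram matrices in place of the latter.
- Proposition 5.3 is a variant of lemmas in Tu et al. (2016) and Ge et al. (2017).

Cui and Xu (2026) also use the symmetry created by alignment to expose hidden convexity, through Hessian estimates for an augmented loss. Our simplification comes from using the exact identity (4.3), which leaves no remainder to estimate.

**Table 1:** Analyses of gradient descent with row clipping. Step sizes are up to constants, in the notation of Section 3.

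| Analysis | Main tool | Step size | Exact recovery without noise |
|---|---|---|---|
| Zheng and Lafferty (2016) | Regularity condition | $1/(\beta^2r^2\kappa\sigma_1)$ | Yes |
| Yang and Ma (2026), with side information | Regularity condition | $(n/m)^2/(\beta^2r^2\kappa\sigma_1)$ | Yes |
| WZK | Restricted strong convexity | $1/\sigma_1$ | Not shown |
| Theorem 5.1 | Identities (4.3) and (4.4) | $1/\sigma_1$ | Yes |

## 3 PRELIMINARIES

### 3.1 Nonconvex Matrix Completion

Let $m\ge n$ and $m\ge2$. The matrix $X^*\in\mathbb R^{m\times n}$ has rank $r$ and compact singular value decomposition $U^*\Sigma V^{*\top}$. Its singular values are $\sigma_1\ge\dots\ge\sigma_r>0$, and $\kappa=\sigma_1/\sigma_r$. We assume incoherence:
$$\|U^*\|_{2,\infty}^2\le\beta r/m,\qquad \|V^*\|_{2,\infty}^2\le\beta r/n.$$
This forces $\beta\ge1$.

We observe $Y=X^*+E$ on a uniformly random set $\Omega\subseteq[m]\times[n]$ of given size. The $E_{ij}$ are independent $N(0,\nu^2/(mn))$ variables, independent of $\Omega$. The map $\mathcal P_\Omega$ sets unobserved entries to zero. Put
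$$p=\frac{|\Omega|}{mn},\qquad q=\frac{|\Omega|}{m}=pn,\qquad \alpha_1=\sqrt{\frac{\beta r\sigma_1}{m}},\qquad \alpha_2=\sqrt{\frac{\beta r\sigma_1}{n}}.$$
Let $K\ge q$ be the largest number of observations in a row.

Let $\mathcal C_1\subset\mathbb R^{m\times r}$ and $\mathcal C_2\subset\mathbb R^{n\times r}$ consist of the matrices with row norms at most $\alpha_1$ and $\alpha_2$, respectively. Their product $\mathcal C$ is a convex set of stacked matrices $Z=[U;V]$. Put $D=\operatorname{diag}(I_m,-I_n)$.

A *solution* is a matrix $\bar Z=[\bar U;\bar V]=[U^*;V^*]\Sigma^{1/2}O$ with $O$ orthogonal. Every solution satisfies
$$\bar Z\in\mathcal C,\qquad \bar U\bar V^\top=X^*,\qquad \bar Z^\top D\bar Z=0,\qquad 2\sigma_rI\preceq\bar Z^\top\bar Z\preceq2\sigma_1I.\tag{3.1}$$

Given $Z$, we always let $\bar Z$ be a nearest solution in Frobenius norm, and write
$$H=[H_U;H_V]=Z-\bar Z,\qquad d(Z)=\|H\|_F,\qquad \Delta=UV^\top-X^*.$$
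A nearest solution maximizes $\operatorname{tr}(Z^\top\bar Z)$ over $O$. By the polar decomposition,
$$B:=Z^\top\bar Z\quad\text{is symmetric and positive semidefinite.}\tag{3.2}$$

### 3.2 Private Projected Gradient Descent

Write $Z^t=[U^t;V^t]$, $X^t=U^tV^{t\top}$ and $M^t=\mathcal P_\Omega(X^t-Y)$. For $t=0,\dots,T-1$, DPLMC computes
$$
\begin{aligned}
R^t&=U^{t\top}U^t-V^{t\top}V^t+N_1^t,\\
U^{t+1}&=\mathcal P_{\mathcal C_1}\Big(U^t-\tfrac\eta pM^tV^t-\tfrac\eta2U^tR^t\Big),\\
V^{t+1}&=\mathcal P_{\mathcal C_2}\Big(V^t-\tfrac\eta p\big(\operatorname{clip}_G(M^t)^\top U^t+N_2^t\big)+\tfrac\eta2V^tR^t\Big).
\end{aligned}\tag{3.3}
$$
Here $\operatorname{clip}_G$ projects each row onto the ball of radius $G$. The symmetric $r\times r$ matrix $N_1^t$ has independent $N(0,\nu_1^2)$ entries on and above its diagonal. The $n\times r$ matrix $N_2^t$ has independent $N(0,\nu_2^2)$ entries. Both are drawn afresh at every step.

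### 3.3 Privacy Calibration

For $\epsilon>0$ and $\delta\in(0,1)$, put $L=\log(1/\delta)+\epsilon$ and $\omega=1/(1+K/p^2)$. For $h\ge1$, the noise levels that WZK prescribe for $(\epsilon,\delta)$-joint differential privacy at clipping level $2\alpha_1\alpha_2\sqrt{hK}$ are
$$\nu_1^2=\frac{8\alpha_1^4TL}{\omega\epsilon^2},\qquad \nu_2^2=\frac{64hK\alpha_1^4\alpha_2^2TL}{(1-\omega)\epsilon^2}.\tag{3.4}$$
As in WZK, the tuning parameters, including $K$, are treated as public.

## 4 PROPOSED ANALYSIS

Define the centered mask and the symmetric dilation by
$$W_{ij}=p^{-1}\mathbf 1\{(i,j)\in\Omega\}-1,\qquad \mathcal S(M)=\begin{bmatrix}0&M\\M^\top&0\end{bmatrix}.$$
Then $p^{-1}\mathcal P_\Omega(UV^\top-Y)=\Delta+W\circ\Delta-p^{-1}\mathcal P_\Omega E$. When $\operatorname{clip}_G$ is inactive, one step of (3.3) is therefore
$$Z^+=\mathcal P_{\mathcal C}\Big(Z-\eta\big[g(Z)+\mathcal S(W\circ\Delta)Z+\Xi\big]\Big),\tag{4.1}$$
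where
$$g(Z)=\mathcal S(\Delta)Z+\tfrac12DZZ^\top DZ,\qquad \Xi=-\tfrac1p\mathcal S(\mathcal P_\Omega E)Z+\tfrac12DZN_1+\tfrac1p[0;N_2].\tag{4.2}$$
The three terms in the brackets are the fully observed gradient, the sampling error and the noise.

**The fully observed gradient.** We have $2\mathcal S(UV^\top)=ZZ^\top-DZZ^\top D$, and likewise for $\bar Z$. Hence
$$2g(Z)=ZZ^\top Z-\bar Z\bar Z^\top Z+D\bar Z\bar Z^\top DZ.$$
The first term equals $ZZ^\top H+ZB$. By (3.2), the second equals $-\bar ZB$. By (3.1), the third equals $D\bar Z\bar Z^\top DH$. Thus
$$\boxed{\,2g(Z)=AH+HB,\qquad A=ZZ^\top+D\bar Z\bar Z^\top D\succeq0.\,}\tag{4.3}$$
In eigenbases of $A$ and $B$, a fully observed gradient step simply rescales each entry of $H$.

**The sampling error.** Since $\Delta=H_U\bar V^\top+UH_V^\top$ and $V=\bar V+H_V$,
$$(W\circ\Delta)V=\big(W\circ(H_U\bar V^\top)\big)\bar V+\big(W\circ(H_U\bar V^\top)\big)H_V+\big(W\circ(UH_V^\top)\big)V.\tag{4.4}$$
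The first term is controlled by sampled Gram matrices of the true factor. Each of the other two contains $H_V$ and two factors with bounded rows, and is controlled by $\|W\|_2$. Neither quantity depends on the iterate, so no covering argument or resampling is needed.

## 5 MAIN RESULTS

### 5.1 Utility Guarantee

Define the total noise level
$$\zeta^2=\frac{r\nu^2m\log m}{|\Omega|}+\Big(\kappa r^2\nu_1^2+\frac{nr\nu_2^2}{\sigma_rp^2}\Big)\log(mT).$$

**Theorem 5.1.** Suppose that $|\Omega|\ge C\beta^2\kappa^2r^2m\log m$, $0<\eta\le1/(5\sigma_1)$ and $T\ge1$. The parameters $G,\nu_1,\nu_2$ may depend on $\Omega$. With probability at least $1-C/m$, the conditions
$$Z^0\in\mathcal C\quad\text{and}\quad d(Z^0)^2\le\sigma_r/2,\tag{I}$$
$$\zeta^2\le c\sigma_r^2,\tag{N}$$
$$G\ge2\sqrt K\big(\alpha_1\alpha_2+\nu/\sqrt{mn}\big)\tag{G}$$
together imply that, for every $t\le T$,
$$\|X^t-X^*\|_F^2\le C\big(\sigma_1\sigma_re^{-\eta\sigma_rt/4}+\kappa\zeta^2\big).\tag{5.1}$$
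On the same event, under (3.4) with any $\epsilon>0$ and $\delta\in(0,1)$,
$$\kappa\zeta^2\le\frac{\kappa r\nu^2m\log m}{|\Omega|}+288\,\frac{h\beta^3\kappa^2\sigma_1^2r^4n^2\,TL\log(mT)}{|\Omega|m\epsilon^2}.\tag{5.2}$$

The event does not involve $Z^0$, so the initial point may depend on the data. Without noise, (5.1) gives linear convergence to $X^*$ itself.

If $\nu\le\beta r\sigma_1$, then $G=4\alpha_1\alpha_2\sqrt K$ satisfies (G) and matches the calibration $h=4$. For logarithmic $T$, the privacy cost is then $r^4n^2/(|\Omega|m\epsilon^2)$, up to logarithms and the factors in $L,\beta,\kappa,\sigma_1$. This is the rate announced by WZK.

### 5.2 The Bound of Wang, Zhao and Kolar

WZK take $G=2\alpha_1\alpha_2K$ and assert that $\|X^T-X^*\|_F^2\le c_6\mathcal E_1+c_7\mathcal E_2$, where
$$\mathcal E_1=\frac{(r\sigma_1^2\nu^2+r^2\beta^2\sigma_1^2\sigma_r)m\log m}{\sigma_r|\Omega|},\qquad \mathcal E_2=\frac{\beta^3\sigma_1^5r^4n^2\log(1/\delta)\log^3m}{\sigma_r|\Omega|m\epsilon^2}.$$
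Their statement and their proof differ as follows.

1. **Initialization.** The statement constrains only the product $X^0$. The proof uses $Z^0\in\mathcal C$ and starts its induction from $d(Z^0)\le\sqrt{\sigma_r}/4$, which implies (I).
2. **Small noise.** The proof assumes its inequality (B.11). With their noise estimates inserted, this is (N) up to constants, with $\sigma_r$ in place of $\sigma_r^2$.
3. **Calibration.** The statement has $h=K$, while the proof substitutes the value of $\nu_2$ with $h=1$.
4. **Scale and privacy range.** The asserted bound is not homogeneous in $(X^*,\nu)$, so it needs a normalization. The proof also replaces $L$ by $\log(1/\delta)$ and $T$ by $\log m$, which restricts $(\epsilon,\delta)$.

**Corollary 5.2.** Assume $|\Omega|\ge C\beta^2\kappa^2r^2m\log m$ and (I). Let $\delta\le1/2$ and $\epsilon\le\min\{m,\log(1/\delta)\log m\}$. Use (3.4) with
$$\eta=\frac1{5\sigma_1},\qquad G=2\alpha_1\alpha_2K,\qquad T=\Big\lceil40\kappa\log\frac{m\epsilon}{\beta\sigma_1}\Big\rceil\ge1.$$
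Then, with probability at least $1-C/m$,
$$\|X^T-X^*\|_F^2\le C(\mathcal E_1+\mathcal E_2)$$
in each of the following cases:

- **(a)** $h=1$ and (N) holds, as in the proof of WZK, and $\sigma_r\ge1$.
- **(b)** $h=K$, as in their statement, and $\sigma_r\ge|\Omega|/m$. No small-noise condition is needed.

Case (b) uses the slack that $\mathcal E_1+\mathcal E_2$ has at large scale. It applies, for instance, when the entries of $X^*$ have mean square at least one and $m\ge\kappa^2rn$.

WZK leave the dependence of $T$ and $|\Omega|$ on $\beta,\kappa$ inside their constants. Ours is the dependence their argument calls for. Their contraction factor is $1-\Theta(1/\kappa)$, and $\mathcal E_1\lesssim\sigma_r^2$ requires $|\Omega|\gtrsim\beta^2\kappa^2r^2m\log m$.

### 5.3 Initialization

Condition (I) follows from closeness of the product when the factors are feasible and roughly balanced.

**Proposition 5.3.** Every $Z=[U;V]$ satisfies
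$$\sigma_r\,d(Z)^2\le4\|UV^\top-X^*\|_F^2+\|U^\top U-V^\top V\|_F^2.$$

Thus $\|X^0-X^*\|_F\le\sigma_r/4$ and $\|U^{0\top}U^0-V^{0\top}V^0\|_F\le\sigma_r/2$ give $d(Z^0)^2\le\sigma_r/2$. If $Z^0\notin\mathcal C$, projecting it onto $\mathcal C$ does not increase $d$, and so gives (I).

## 6 CONCLUSION AND FUTURE WORK

A step of DPLMC is a linear contraction of the aligned error, plus a small relative perturbation, plus noise. This decomposition proves the utility guarantee directly. The convergence argument is deterministic once a few norms are bounded, so it may extend to other observation models. We do not know whether (N) can be removed from the scale-invariant bound (5.1).

## A Proof of Theorem 5.1

We use three lemmas, all proved in Appendix D. The first two are deterministic. Define
$$\theta=\max\Big\{\alpha_1\alpha_2\|W\|_2,\ \ \max_i\Big\|\sum_jW_{ij}\bar v_j\bar v_j^\top\Big\|_2,\ \ \max_j\Big\|\sum_iW_{ij}\bar u_i\bar u_i^\top\Big\|_2\Big\}.$$
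By orthogonal invariance, $\theta$ is the same for every solution $\bar Z$.

**Lemma A.1 (Contraction).** If $d(Z)^2\le\sigma_r/2$, then
$$B\succeq\sigma_rI,\qquad \|Z\|_2^2\le5\sigma_1,\qquad \|ZB^{-1/2}\|_F^2\le5r.$$
If also $0<\eta\le1/(5\sigma_1)$, then every $Q\in\mathbb R^{(m+n)\times r}$ satisfies
$$\|H-\eta(g(Z)+Q)\|_F^2\le(1-\eta\sigma_r/2)\|H\|_F^2+2\eta\|QB^{-1/2}\|_F^2.$$

**Lemma A.2 (Sampling error).** Every $Z\in\mathcal C$ satisfies $\|\mathcal S(W\circ\Delta)Z\|_F\le4\theta\|H\|_F$.

**Lemma A.3 (Concentration).** If $q\ge C\log m$, then with probability at least $1-C/m$,
$$\theta\lesssim\beta r\sigma_1\sqrt{\frac{\log m}q},\qquad K\le2q,\qquad \frac{\|\mathcal P_\Omega E\|_2}p\lesssim\nu\sqrt{\frac{\log m}q},\qquad \|\mathcal P_\Omega E\|_{2,\infty}\le2\nu\sqrt{\frac K{mn}},$$
and, for all $t<T$,
$$\|N_1^t\|_F^2\lesssim r^2\nu_1^2\log(mT),\qquad \|N_2^t\|_F^2\lesssim nr\nu_2^2\log(mT).$$

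We now prove the theorem on the event of Lemma A.3. The sample size assumption gives $\theta\le\sigma_r/16$.

Every iterate lies in $\mathcal C$, so every entry of $X^t-X^*$ has absolute value at most $2\alpha_1\alpha_2$. Hence (G) gives
$$\|M^t\|_{2,\infty}\le2\alpha_1\alpha_2\sqrt K+\|\mathcal P_\Omega E\|_{2,\infty}\le G.$$
So $\operatorname{clip}_G$ is never active, and (4.1) applies.

Write $d_t=d(Z^t)$ and suppose that $d_t^2\le\sigma_r/2$. At $Z=Z^t$, the lemmas give
$$\|\mathcal S(W\circ\Delta)ZB^{-1/2}\|_F\le\tfrac14\sqrt{\sigma_r}\,d_t$$
and
$$\|\Xi B^{-1/2}\|_F\le\sqrt{5r}\,\frac{\|\mathcal P_\Omega E\|_2}p+\frac{\sqrt{5\kappa}}2\|N_1^t\|_F+\frac{\|N_2^t\|_F}{p\sqrt{\sigma_r}}\le C_0\zeta,$$
where $C_0\ge1$ is absolute. Projection onto $\mathcal C$ does not increase the distance to $\bar Z\in\mathcal C$. Lemma A.1 with $Q=\mathcal S(W\circ\Delta)Z+\Xi$ therefore yields
$$d_{t+1}^2\le\Big(1-\frac{\eta\sigma_r}2\Big)d_t^2+4\eta\Big(\frac{\sigma_rd_t^2}{16}+C_0^2\zeta^2\Big)=\Big(1-\frac{\eta\sigma_r}4\Big)d_t^2+\frac{\eta\sigma_r}4\cdot\frac{16C_0^2\zeta^2}{\sigma_r}.$$

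Take $c=1/(32C_0^2)$ in (N). The right side is then a convex combination of two numbers that are at most $\sigma_r/2$. By induction from (I), the recursion holds for all $t<T$, and so
$$d_t^2\le\tfrac12\sigma_re^{-\eta\sigma_rt/4}+16C_0^2\zeta^2/\sigma_r\qquad(t\le T).$$
Since $\Delta=H_U\bar V^\top+UH_V^\top$, we have $\|\Delta\|_F^2\le(\|\bar V\|_2^2+\|U\|_2^2)\,d_t^2\le6\sigma_1d_t^2$. This proves (5.1).

For (5.2), substitute $1/\omega\le2K/p^2$, $1/(1-\omega)\le2$ and $n\alpha_2^2=\beta r\sigma_1$ into (3.4). This gives
$$\kappa r^2\nu_1^2+\frac{nr\nu_2^2}{\sigma_rp^2}\le144\,h\beta\kappa r^2\,\frac{\alpha_1^4K}{p^2}\,\frac{TL}{\epsilon^2}.$$
Finally, $K\le2q$ gives $\alpha_1^4K/p^2\le2\beta^2r^2\sigma_1^2n^2/(m|\Omega|)$. ∎

## B Proof of Corollary 5.2

Work on the same event. In both cases $\sigma_r\ge1$, so $T\lesssim\kappa\log m$. Since $\kappa^2\le q\le m$, we also have $\log(mT)\lesssim\log m$. Moreover, $L\lesssim\log(1/\delta)\log m$. Thus (5.2) becomes
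$$\kappa\zeta^2\lesssim\frac{\mathcal E_1}{\sigma_1}+\frac{h\,\mathcal E_2}{\sigma_r^2}.\tag{B.1}$$
The right side is at most $\mathcal E_1+\mathcal E_2$ in case (a), and at most $2(\mathcal E_1+\mathcal E_2)/q$ in case (b).

Suppose that (N) holds. Then $\nu^2\le c\sigma_r^2q/\log m\le\sigma_1^2K/4$, so $\nu/\sqrt{mn}\le\alpha_1\alpha_2\sqrt K/2$. Since $K\ge4$, condition (G) follows. The choice of $T$, together with $|\Omega|\le mn$ and $\delta\le1/2$, gives
$$\sigma_1\sigma_re^{-T/(20\kappa)}\le\frac{\beta^2\sigma_1^3\sigma_r}{m^2\epsilon^2}\lesssim\mathcal E_2.$$
Now (5.1) and (B.1) prove the claim.

If (N) fails in case (b), then (B.1) gives $\mathcal E_1+\mathcal E_2\gtrsim q\sigma_r^2\gtrsim\beta^2r^2\sigma_1^2$. This suffices, because $Z^T\in\mathcal C$ implies
$$\|X^T-X^*\|_F\le2\sqrt{mn}\,\alpha_1\alpha_2=2\beta r\sigma_1.\qquad∎$$

## C Proof of Proposition 5.3

Put $S=Z+\bar Z$ and $\Gamma=ZZ^\top-\bar Z\bar Z^\top=(HS^\top+SH^\top)/2$. By (3.1) and (3.2), $H^\top S$ is symmetric and $S^\top S\succeq2\sigma_rI$. Hence
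$$\|\Gamma\|_F^2=\tfrac12\|HS^\top\|_F^2+\tfrac12\|H^\top S\|_F^2\ge\sigma_r\|H\|_F^2.$$
The off-diagonal blocks of $\Gamma$ are $\Delta$ and $\Delta^\top$. Using $\bar Z^\top D\bar Z=0$, we get
$$\|\Gamma\|_F^2-4\|\Delta\|_F^2=\langle\Gamma,D\Gamma D\rangle=\|Z^\top DZ\|_F^2-2\|\bar Z^\top DZ\|_F^2\le\|U^\top U-V^\top V\|_F^2.\qquad∎$$

## D Proofs of the Lemmas

**Proof of Lemma A.1.** By (3.1), $\|Hx\|_2\le\frac12\|\bar Zx\|_2$ for every $x$. Consequently,
$$\tfrac12\bar Z^\top\bar Z\preceq B\preceq\tfrac32\bar Z^\top\bar Z,\qquad Z^\top Z\preceq\tfrac94\bar Z^\top\bar Z\preceq\tfrac92B.$$
These relations give the first three claims. They also place the eigenvalues $a_i$ of $A$ in $[0,7\sigma_1]$ and the eigenvalues $b_k$ of $B$ in $[\sigma_r,3\sigma_1]$.

Use an orthonormal eigenbasis of $A$ on the left and one of $B$ on the right. By (4.3), entry $(i,k)$ of $g(Z)$ is $\lambda H_{ik}$, where $\lambda=(a_i+b_k)/2\in[b_k/2,1/\eta]$. Convexity of the square gives
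$$\big((1-\eta\lambda)H_{ik}-\eta Q_{ik}\big)^2\le(1-\eta\lambda)H_{ik}^2+\frac\eta\lambda Q_{ik}^2\le\Big(1-\frac{\eta\sigma_r}2\Big)H_{ik}^2+\frac{2\eta}{b_k}Q_{ik}^2.$$
Sum over $i$ and $k$. ∎

**Proof of Lemma A.2.** For $P\in\mathbb R^{m\times r}$ and $F,F'\in\mathbb R^{n\times r}$, row $i$ of $(W\circ(PF^\top))F'$ is row $i$ of $P$ multiplied by $\sum_jW_{ij}f_jf_j'^\top$. This sum, vectorized, is row $i$ of $W\Phi$, where $\Phi$ has rows $\operatorname{vec}(f_jf_j'^\top)$. Since $\|W\Phi\|_F\le\|W\|_2\|\Phi\|_F$,
$$\big\|(W\circ(PF^\top))F'\big\|_F\le\|P\|_{2,\infty}\|W\|_2\Big(\sum_j\|f_j\|_2^2\|f'_j\|_2^2\Big)^{1/2}.\tag{D.1}$$

Row $i$ of the first term in (4.4) is row $i$ of $H_U$ multiplied by $\sum_jW_{ij}\bar v_j\bar v_j^\top$. That term therefore has norm at most $\theta\|H_U\|_F$. Because $Z,\bar Z\in\mathcal C$, we have $\|H_U\|_{2,\infty}\le2\alpha_1$, and (D.1) bounds the other two terms by $2\theta\|H_V\|_F$ and $\theta\|H_V\|_F$. Thus
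$$\|(W\circ\Delta)V\|_F\le\theta\big(\|H_U\|_F+3\|H_V\|_F\big).$$
Exchanging rows and columns gives
$$\|(W\circ\Delta)^\top U\|_F\le\theta\big(\|H_V\|_F+3\|H_U\|_F\big).$$
These are the two blocks of $\mathcal S(W\circ\Delta)Z$. The triangle inequality in $\mathbb R^2$ finishes the proof. ∎

**Proof of Lemma A.3.** We use the tail bounds stated in Appendix F.

*The mask.* First let entries be observed independently with probability $p$. The $W_{ij}$ are then independent and centered, with $|W_{ij}|\le1/p$ and $\mathbb EW_{ij}^2\le1/p$.

Consider fixed matrices $F_{ij}$ with at most $m$ rows and columns. Suppose each has norm at most $a$, and both $\sum F_{ij}F_{ij}^\top$ and $\sum F_{ij}^\top F_{ij}$ have norm at most $ka^2$, where $k\ge n$. Since $kp\ge\log m$, Lemma F.1(a) gives
$$\Big\|\sum W_{ij}F_{ij}\Big\|_2\lesssim a\sqrt{k\log m/p}$$
except with probability $m^{-4}$. Apply this to the following sums, of which there are at most $5m$.

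| Sum | $a$ | $k$ |
|---|---|---|
| $W=\sum_{i,j}W_{ij}e_ie_j^\top$ | $1$ | $m$ |
| $\sum_jW_{ij}\bar v_j\bar v_j^\top$, for each $i$ | $\alpha_2^2$ | $n$ |
| $\sum_iW_{ij}\bar u_i\bar u_i^\top$, for each $j$ | $\alpha_1^2$ | $m$ |
| $\sum_jW_{ij}$, for each $i$ | $1$ | $n$ |
| $\sum_iW_{ij}$, for each $j$ | $1$ | $m$ |

The first three lines, for one fixed solution, give the bound on $\theta$. The last two show, for $q\ge C\log m$, that each row has at most $2pn$ observations and each column at most $2pm$.

Conditioning on exactly $pmn$ observations gives the uniform model. This count is a mode of the binomial distribution, so it has probability at least $1/(mn+1)$. The failure probability in the uniform model is therefore at most $5m\cdot m^{-4}(mn+1)\le10/m$.

*The noise.* Condition on such an $\Omega$. Then $\mathcal P_\Omega E=\sum_{(i,j)\in\Omega}E_{ij}e_ie_j^\top$ is a Gaussian series with variance parameter at most $2p\nu^2/n$. Lemma F.1(b) gives its spectral bound.

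Apply Lemma F.2 to each row of $\mathcal P_\Omega E$, with $s=2\sqrt{\log m}\le\sqrt K$. Apply it also to the independent entries of each $N_1^t$ and $N_2^t$, with $s=\sqrt{2\log(mT)}$. A union bound gives the remaining claims. ∎

## E Why the Original Statement Needs Correction

These examples are not used in the proofs. In both, $m=n$ is large, $r=1$, $\nu=0$, $\delta=1/2$, and every entry is observed. Let $X^*=ww^\top$ with $w=\sqrt{\sigma/m}\,\mathbf 1$.

**The literal statement fails.** Use the printed parameters $h=K$, $\eta=c_1/\sigma$ and $T=c_2\log(m\epsilon/(\beta\sigma))$, with any constants depending only on $\beta,\kappa$. Take $\beta=1$, $\epsilon=\sigma=1/m$ and $U^0=V^0=w$. Then $\mathcal E_1+\mathcal E_2=O(\sigma^2\log^3m/m)$.

In the last update of $V$, all terms other than $\eta N_2^{T-1}$ have entries of size $O(\alpha_2+\eta\alpha_2|N_1^{T-1}|)$. By (3.4), this is $o(\eta\nu_2)$ with probability tending to one. Condition on everything except $N_2^{T-1}$. This fixes $U^T$, and the entries of $V^T$ have independent, asymptotically fair signs.

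For one of the two signs, column $j$ of $X^T$ has nonpositive inner product with column $j$ of $X^*$. It then contributes at least $\sigma^2/m$ to the squared error. Hence $\|X^T-X^*\|_F^2\ge\sigma^2/3$ with probability tending to one.

**A condition on $X^0$ alone is insufficient.** Take the parameters of Corollary 5.2(a) with $\sigma=\epsilon=1$ and $\beta=15$. Then (N) holds and $\mathcal E_1+\mathcal E_2\to0$. With probability tending to one, the privacy noise changes every entry by $o(\alpha_1)$ in each of the $T$ steps.

Start from $U^0=sw$ and $V^0=w/s$, so that $X^0=X^*$. For a large constant $s$, the first step gives $(U^1,V^1)=\sqrt{15}\,(-w,w)$. Up to the noise, each later gradient step multiplies this pair by $1-(\beta+1)/5=-11/5$. After projection, the pair has only changed sign. Thus $X^t=-15X^*$ for $1\le t\le T$.

## F Auxiliary Lemmas

**Lemma F.1** (Tropp, 2012, Theorems 1.5 and 1.6). Let $S_k$ be finitely many independent, centered $d_1\times d_2$ random matrices, and put
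$$v=\max\Big\{\Big\|\sum_k\mathbb ES_kS_k^\top\Big\|_2,\ \Big\|\sum_k\mathbb ES_k^\top S_k\Big\|_2\Big\}.$$

(a) If $\|S_k\|_2\le b$ almost surely, then for $s>0$,
$$\mathbb P\Big(\Big\|\sum_kS_k\Big\|_2\ge s\Big)\le(d_1+d_2)\exp\Big(-\frac{s^2/2}{v+bs/3}\Big).$$

(b) If each $S_k$ is a fixed matrix times a standard Gaussian variable, then the same probability is at most $(d_1+d_2)e^{-s^2/(2v)}$.

**Lemma F.2** (Gaussian concentration; Boucheron et al., 2013, Theorem 5.6). If $\xi\sim N(0,I_k)$ and $s>0$, then $\mathbb P(\|\xi\|_2\ge\sqrt k+s)\le e^{-s^2/2}$.
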